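\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\Mr}{\mathcal{M}_r}
\newcommand{\Mle}{\mathcal{M}_{\le r}}
\newcommand{\Rbb}{\mathbb{R}}
\newcommand{\Retr}{\mathrm{R}}
\newcommand{\Exp}{\mathrm{Exp}}
\newcommand{\D}{\mathrm{D}}
\newcommand{\scal}{\mathcal{S}}
\newcommand{\wcal}{\mathcal{W}}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\lVert#1\rVert}
\DeclareMathOperator{\quot}{quot}

\title{Which low-rank retractions are robust\\ to small singular values?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
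A retraction on the manifold of $m\times n$ matrices of rank $r$ turns the Taylor method of order $q$ into an integrator for dynamical low-rank approximation. For $2r\le\min\{m,n\}$ and smooth non-stiff problems, we characterize the retractions for which this integrator has robust order $q$: up to the modeling error, its local error is of order $q+1$ uniformly in the singular values, the rank and the matrix size. The main step is a structure theorem. A Lipschitz vector field that is nearly tangent on a ball of fixed radius has, at the center $Y$, the form $GY+YH+E$ with $G,H$ bounded and $E$ small, and the bounds are dimension-free. As a consequence, Sylvester equations with constant coefficients are a complete test class, and robustness is equivalent to a single matrix inequality. We deduce that the Riemannian exponential map, wherever it is defined, has robust order one despite the unbounded curvature. Neither this map nor the SVD, KSL and KLS retractions have robust order two. The orthographic retraction is not robust at all: the accelerated forward Euler method built on it has unbounded error for a Lyapunov equation without modeling error. A parameter-free clipping of the orthographic retraction has every robust order.
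\end{abstract}

\section{Introduction}

This work studies the time integration of matrix differential equations by dynamical low-rank approximation (DLRA)~\cite{KL}. An accurate approximation of rank $r$ usually has small singular values, and at such points the manifold of rank-$r$ matrices is strongly curved. A useful integrator must therefore be \emph{robust}, meaning that its error bounds do not depend on these singular values.

Robustness has been established one method at a time. First-order bounds are known for the projector-splitting (KSL) integrator~\cite{LO,KLW}, the projected Euler method~\cite{KV} and the unconventional (KLS) integrator~\cite{CL}. Higher order is obtained with projected Runge--Kutta methods~\cite{KV} or augmented bases~\cite{CEKL,NR,HKS}, but not with Strang splitting~\cite{Zstrang}. Recently, Zhang and Hu~\cite{ZH} and Zhang~\cite{Zbug} reached high order at fixed rank by supplying the KSL and KLS updates with accurate increments. Their bounds hold for step sizes of order $r^{-1/2}$ and assume a small modeling error on all matrices of rank at most $r$.

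S\'eguin, Ceruti and Kressner~\cite{SCK} observed that the explicit versions of the three first-order methods are the same scheme with three different retractions. They also built new schemes from the orthographic retraction. One of them, the accelerated forward Euler (AFE) method, appeared insensitive to small singular values in experiments, but unstable for large modeling errors. Their viewpoint suggests a question that we have not found in the literature: \emph{which property of a retraction makes the resulting integrator robust?} In particular, is the exponential map robust? It is the model for all retractions, yet its usual error analysis rests on curvature bounds.

We answer these questions for $2r\le\min\{m,n\}$, for smooth non-stiff problems, and with robust order measured through the local error (Definition~\ref{def:robust}). Our starting point is that the usual assumption of a small modeling error is very rigid. Theorem~\ref{thm:structure} shows that it forces the vector field, at each point, to be that of a Sylvester equation with bounded coefficients and a small source. The constants are absolute. Theorem~\ref{thm:criterion} then gives a necessary and sufficient condition for robust order $q$. It also shows that Sylvester equations, of which both test problems in~\cite{SCK} are instances, detect every failure of robustness.

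The criterion determines the robust order of all retractions considered in~\cite{SCK}, of the exponential map, and of a new \emph{clipped} orthographic retraction:
\begin{center}
\begin{tabular}{|c|c|c|c|c|c|c|}
\hline
Retraction & orthographic & SVD & KSL & KLS & exponential & clipped\\ \hline
Robust order & none & 1 & 1 & 1 & 1 & every order\\ \hline
\end{tabular}
\end{center}
All six are second-order retractions in the classical sense. To our knowledge, only the first-order bounds for SVD, KSL and KLS were known. The clipped retraction gives a robust second-order variant of AFE that needs no Weingarten map. It also gives Runge--Kutta methods of any order whose stages all lie in one tangent space. Along the way, we remove the dependence on rank and dimension from the bounds of~\cite{ZH,Zbug}.

\paragraph{Outline}
Section~\ref{s:prelim} fixes notation and assumptions. The structure theorem is proved in Section~\ref{s:structure} and the criterion in Section~\ref{s:criterion}. Section~\ref{s:known} applies the criterion to known retractions, and Section~\ref{s:clip} introduces the clipped retraction. Section~\ref{s:conclusion} lists open points.

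\section{Preliminaries}\label{s:prelim}

\subsection{Differential geometry}

We write $\norm{\cdot}$, $\norm{\cdot}_2$ and $\norm{\cdot}_*$ for the Frobenius, spectral and nuclear norms. Linear maps between matrices carry the norm induced by $\norm{\cdot}$.

\paragraph{Manifold of rank-$r$ matrices.}
Let $\Mr$ and $\Mle$ be the sets of real $m\times n$ matrices of rank $r$ and of rank at most $r$. Throughout,
\[
1\le r\le \tfrac12\min\{m,n\},
\]
and $\Mr$ has the metric induced by the Frobenius inner product. At a point with compact SVD $X=U\Sigma V^\top$, tangent vectors are written as $Z=UMV^\top+U_{\mathrm p}V^\top+UV_{\mathrm p}^\top$ with $U^\top U_{\mathrm p}=V^\top V_{\mathrm p}=0$. The normal and tangent projections are
\[
\Pi^\perp(X)W=(I-UU^\top)W(I-VV^\top),\qquad \Pi(X)=I-\Pi^\perp(X).
\]
For square matrices $G$ and $H$, the Sylvester operator $\scal X=GX+XH$ satisfies
\begin{equation}\label{eq:sylv}
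\scal X\in T_X\Mr\ \text{ for all }X\in\Mr,\qquad e^{\scal}X=e^GXe^H,\qquad \norm{\scal}\le\norm{G}_2+\norm{H}_2.
\end{equation}

\paragraph{Retractions.}
A retraction consists of maps $\Retr_X$ from subsets of $T_X\Mr$ to $\Mle$ that are smooth near the zero section and satisfy $\Retr_X(0)=X$ and $\D\Retr_X(0)=I$. We regard it as given for all $m,n,r$, and all statements refer to arguments at which it is defined. Besides the exponential map $\Exp_X$~\cite{FL}, we consider the following retractions~\cite{AO,SCK}. The SVD retraction is the best rank-$r$ approximation of $X+Z$. With $S=\Sigma+M$,
\begin{gather*}
\Retr^{\mathrm{KSL}}_X(Z)=P_1(X+Z),\qquad \Retr^{\mathrm{KLS}}_X(Z)=P_1(X+Z)Q_1,\\
\Retr^{\mathrm{ORTH}}_X(Z)=(U+U_{\mathrm p}S^{-1})\,S\,(V+V_{\mathrm p}S^{-\top})^\top,
\end{gather*}
where $P_1$ and $Q_1$ are the orthogonal projectors onto the ranges of $(X+Z)V$ and $(X+Z)^\top U$. The orthographic retraction has the inverse $Y\mapsto\Pi(X)(Y-X)$.

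\subsection{DLRA}

Let $A$ solve $A'=F(t,A)$ on $[0,T]$. Set $F^{[1]}=F$ and $F^{[j+1]}=\partial_tF^{[j]}+\D F^{[j]}[F]$, so that $A^{(j)}(t)=F^{[j]}(t,A(t))$. With step size $h$ and $t_k=kh$, a retraction defines the Taylor scheme
\begin{equation}\label{eq:scheme}
Y_{k+1}=\Retr_{Y_k}\big(\Pi(Y_k)\Delta_k\big),\qquad \Delta_k=\sum_{j=1}^q\frac{h^j}{j!}F^{[j]}(t_k,Y_k).
\end{equation}
For $q=1$ this is the forward Euler method with retraction $\Retr$. For autonomous $F$, the AFE scheme of~\cite{SCK} is
\[
Y_{k+1}=\Retr_{Y_k}\Big(h\Pi F+\tfrac{h^2}{2}\big(\Pi\,\D F[\Pi F]+\wcal_{Y_k}(\Pi F,\Pi^\perp F)\big)\Big),
\]
where everything is evaluated at $Y_k$ and $\wcal_Y(\xi,N)=\D\Pi(Y)[\xi]N$ is the Weingarten map. Thus~\eqref{eq:scheme} with $q=2$ is AFE without the Weingarten term and with $\D F[F]$ in place of $\D F[\Pi F]$. The two schemes coincide when $F$ is tangent to $\Mr$.

We make two assumptions, with constants $K>0$ and $\eps\ge0$, for all $t\in[0,T]$.
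\begin{itemize}
\item[(A1)] $\norm{A^{(j)}(t)}\le K$ for $1\le j\le q+1$, and $\norm{F^{[j]}(t,X)-A^{(j)}(t)}\le K\norm{X-A(t)}$ for $1\le j\le q$ and $X\in\Mle$.
\item[(A2)] $\norm{\Pi^\perp(X)A'(t)}\le\eps+K\norm{X-A(t)}$ for all $X\in\Mr$.
\end{itemize}
Assumption (A1) holds if $F$ and its derivatives up to order $q$ are bounded. Assumption (A2) is implied by the usual bound on the modeling error~\cite{KLW,KV,CL}. Indeed, suppose that $F$ is $L$-Lipschitz, that $\norm{A'}\le B$, and that $\norm{\Pi^\perp(X)F(t,X)}\le\eps$ for all $X\in\Mr$ with $\norm{X-A(t)}\le\rho$. Treating $X$ inside and outside this ball separately gives (A2) with $K=\max\{L,B/\rho\}$. Unlike the usual bound, (A2) involves only the exact solution.

\begin{definition}\label{def:robust}
A retraction has \emph{robust order $q\ge1$} if for all $K,T$ there are $C,h_0>0$ with the following property. For all $m,n,r$, all problems satisfying (A1) and (A2), all $Y_0\in\Mr$ with $\delta:=\norm{Y_0-A(0)}\le1$ and all $h\le h_0$, the scheme~\eqref{eq:scheme} satisfies
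\begin{equation}\label{eq:robust}
\norm{Y_k-A(t_k)}\le C\big(\delta+t_k(\eps+h^q)\big)
\end{equation}
for all $t_k\le T$ for which $Y_k$ is defined.
\end{definition}

The bound~\eqref{eq:robust} is what one obtains by accumulating local errors of size $O(h\eps+h^{q+1})$. Because of the factor $t_k$, it also implies such a local bound. It is therefore slightly stronger than the commonly stated bound $C(\delta+\eps+h^q)$.

\section{Small modeling errors and Sylvester equations}\label{s:structure}

\subsection{The structure theorem}

If $W=GY+YH+E$, then~\eqref{eq:sylv} gives $\norm{\Pi^\perp(X)W}\le\norm{E}+(\norm G_2+\norm H_2)\norm{X-Y}$ for every $X\in\Mr$. The goal of this section is to prove the converse.

\begin{theorem}\label{thm:structure}
Let $2r\le\min\{m,n\}$, $Y\in\Mle$, $W\in\Rbb^{m\times n}$, $\eps\ge0$ and $L>0$. Suppose that
\begin{equation}\label{eq:hyp}
\norm{\Pi^\perp(X)W}\le\eps+L\norm{X-Y}\qquad\text{for all }X\in\Mr.
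\end{equation}
Then $W=GY+YH+E$ with $\norm G_2\le6L$, $\norm H_2\le 6L$ and $\norm E\le12\eps$.
\end{theorem}

Some restriction on $r$ is needed. For $m=n=r+1$, $Y=0$ and $W=\eps I$, condition~\eqref{eq:hyp} holds but $\norm E=\sqrt m\,\eps$.

The proof uses a splitting lemma for bilinear forms that is known from operator space theory~\cite{HM,ElM}; see also~\cite{Hyt}. We include a proof of the version that we need.

\begin{lemma}\label{lem:split}
Let $W,B_1,B_2\in\Rbb^{m\times n}$ satisfy $|x^\top Wy|\le\norm{B_1^\top x}\norm y+\norm x\norm{B_2y}$ for all vectors $x,y$. Then $W=GB_2+B_1H$ with $\norm G_2,\norm H_2\le1$.
\end{lemma}

\begin{proof}
The matrices of this form constitute a compact convex set with support function $\Xi\mapsto\norm{B_1^\top\Xi}_*+\norm{\Xi B_2^\top}_*$. Fix $\eta>0$ and set $C_1=(B_1B_1^\top+\eta I)^{1/2}$ and $C_2=(B_2^\top B_2+\eta I)^{1/2}$. It suffices to show that $\langle W,\Xi\rangle\le\norm{C_1\Xi}_*+\norm{\Xi C_2}_*$ for all $\Xi\ne0$, and then to let $\eta\to0$.

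The SVDs of $C_1\Xi$ and $\Xi C_2$ give two full-rank factorizations $\Xi=X_1Y_1^\top=X_2Y_2^\top$ with
\[
\norm{C_1X_1}^2=\norm{Y_1}^2=\norm{C_1\Xi}_*,\qquad \norm{X_2}^2=\norm{C_2Y_2}^2=\norm{\Xi C_2}_*.
\]
They are related by $X_2=X_1\Gamma$ and $Y_2=Y_1\Gamma^{-\top}$ for an invertible $\Gamma$. Multiplying each pair $(X_i,Y_i)$ on the right by an orthogonal matrix preserves these identities. By the SVD of $\Gamma$, we may thus assume that $\Gamma=\operatorname{diag}(g_i)$. Let $x_i,y_i$ be the columns of $X_1,Y_1$. Then
\begin{align*}
\langle W,\Xi\rangle=\sum_ix_i^\top Wy_i&\le\sum_i\norm{C_1x_i}\norm{y_i}+\sum_i\norm{g_ix_i}\norm{C_2y_i/g_i}\\
&\le\norm{C_1X_1}\norm{Y_1}+\norm{X_2}\norm{C_2Y_2}=\norm{C_1\Xi}_*+\norm{\Xi C_2}_*.\qedhere
\end{align*}
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:structure}]
\emph{Step 1: testing at matrices of lower rank.}
Let $X$ have rank $k\le r$. Fix orthonormal bases $U_\perp,V_\perp$ of the orthogonal complements of its column and row spaces. Choose $r-k$ columns $u_i$ of $U_\perp$ and, independently, $r-k$ columns $v_i$ of $V_\perp$, uniformly at random. Apply~\eqref{eq:hyp} to $X+t\sum_iu_iv_i^\top\in\Mr$ and let $t\to0$. The normal projection retains each entry of $U_\perp^\top WV_\perp$ with probability
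\[
\frac{(m-r)(n-r)}{(m-k)(n-k)}\ge\frac14 .
\]
Averaging the squared inequalities gives $\norm{U_\perp^\top WV_\perp}\le2\eps+2L\norm{X-Y}$.

Now let $P,Q$ be orthogonal projectors of any rank, and take $X=(I-P)Y(I-Q)$. Then $PX=0$, $XQ=0$ and $\norm{X-Y}^2=\norm{PY}^2+\norm{(I-P)YQ}^2$. Hence
\begin{equation}\label{eq:PQ}
\norm{PWQ}\le2\eps+2L\,d(P,Q),\qquad d(P,Q):=\big(\norm{PY}^2+\norm{YQ}^2\big)^{1/2}.
\end{equation}

\emph{Step 2: removing an extremal block.}
Let $(P,Q)$ maximize
\[
\phi(P,Q)=\norm{PWQ}^2-16L^2d(P,Q)^2
\]
over the compact set of all pairs of orthogonal projectors, and write $d=d(P,Q)$. Since $\phi(P,Q)\ge\phi(0,0)=0$, inequality~\eqref{eq:PQ} gives $4Ld\le\norm{PWQ}\le2\eps+2Ld$. Therefore
\begin{equation}\label{eq:small}
Ld\le\eps,\qquad\norm{PWQ}\le4\eps.
\end{equation}
Let $u\in\ker P$ and $v\in\ker Q$ be unit vectors. Adding $uu^\top$ to $P$, adding $vv^\top$ to $Q$, or doing both cannot increase $\phi$. This yields, respectively,
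\[
\norm{u^\top WQ}\le4L\norm{Y^\top u},\quad\norm{PWv}\le4L\norm{Yv},\quad|u^\top Wv|\le4L\big(\norm{Y^\top u}+\norm{Yv}\big).
\]

\emph{Step 3: splitting the remainder.}
For arbitrary vectors $x,y$, put $\bar x=(I-P)x$ and $\bar y=(I-Q)y$. By the three inequalities above and homogeneity,
\begin{align*}
|x^\top(W-PWQ)y|&\le|\bar x^\top WQy|+|x^\top PW\bar y|+|\bar x^\top W\bar y|\\
&\le4L\norm{Y^\top\bar x}\big(\norm{Qy}+\norm{\bar y}\big)+4L\big(\norm{Px}+\norm{\bar x}\big)\norm{Y\bar y}\\
&\le4\sqrt2L\big(\norm{Y^\top(I-P)x}\norm y+\norm x\norm{Y(I-Q)y}\big).
\end{align*}
Lemma~\ref{lem:split} gives $W-PWQ=GY(I-Q)+(I-P)YH$ with $\norm G_2,\norm H_2\le4\sqrt2L\le6L$. Thus $W=GY+YH+E$ with $E=PWQ-GYQ-PYH$. By~\eqref{eq:small}, $\norm E\le4\eps+8Ld\le12\eps$.
\end{proof}

\subsection{Comparison with a rank-preserving flow}

Integrating the decomposition in time shows that the exact solution moves almost by left and right multiplications close to the identity.

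\begin{lemma}\label{lem:compare}
Let $A\in C^1$ satisfy (A2). Let $X\in\Mle$, $d=\norm{X-A(t)}$, $0\le s\le1/(36K)$ and $t+s\le T$. Then there is a matrix $Y=e^GXe^H$ with $\norm G_2,\norm H_2\le8Ks$ and
\[
\big\lVert (Y-X)-\big(A(t+s)-A(t)\big)\big\rVert\le24s(\eps+3Kd).
\]
\end{lemma}

\begin{proof}
At each time, let $A_r$ be a best approximation of $A$ in $\Mle$ and set $\theta=\norm{A-A_r}$. By (A2), condition~\eqref{eq:hyp} holds for $W=A'$ and $Y=A_r$, with constants $\eps+K\theta$ and $K$. Theorem~\ref{thm:structure} provides $\tilde G,\tilde H$ of spectral norm at most $6K$ with
\[
\norm{A'-\tilde GA-A\tilde H}\le12(\eps+K\theta)+12K\theta .
\]
The set of such pairs is nonempty and compact, and it has a closed graph as a function of time. We can therefore choose $\tilde G,\tilde H$ measurably.

Solve $\Phi'=\tilde G\Phi$ and $\Psi'=\Psi\tilde H$ with $\Phi(t)=I$ and $\Psi(t)=I$. Put $\Theta=A-\Phi X\Psi$. Since $\Phi X\Psi\in\Mle$, we have $\theta\le\norm\Theta$, and so $\norm{\Theta'}\le12\eps+36K\norm\Theta$ almost everywhere. Gronwall's inequality gives
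\[
\norm{\Theta(t+s)-\Theta(t)}\le(e-1)s(12\eps+36Kd).
\]
At time $t+s$, both $\norm{\Phi-I}_2$ and $\norm{\Psi-I}_2$ are at most $e^{6Ks}-1$. Hence $G=\log\Phi$ and $H=\log\Psi$ have spectral norm at most $-\log(2-e^{6Ks})\le8Ks$.
\end{proof}

The closest earlier results are \cite[Lemma~3.2]{ZH} and \cite[Lemma~3.1]{Zbug}. They construct a comparison matrix with controlled row and column spaces for $s\le1/(\sqrt{2r}L)$, with error $O(s\sqrt{\min\{m,n\}}\,\eps_r)$. Here $L$ is the Lipschitz constant of $F$, and $\eps_r$ bounds the spectral norm of the modeling error on all of $\Mle$. Their assumptions imply (A2) with $K=L$ and $\eps\le\sqrt{\min\{m,n\}}\,\eps_r$. Lemma~\ref{lem:compare} thus recovers their error bound up to an absolute constant, under a weaker assumption and with a step size restriction that is independent of $r$.

\subsection{Stiffness and the Weingarten term}

The usual curvature estimate~\cite[Lemma~4.2]{KL} bounds the local Lipschitz constant of the projected vector field by a multiple of $L+\norm F/\sigma_r$. Theorem~\ref{thm:structure} replaces $\norm F$ by the modeling error.

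\begin{corollary}\label{cor:stiff}
Let $Y\in\Mr$ and $\norm{\D F(Y)}\le L$, and let $W=F(Y)$ satisfy~\eqref{eq:hyp}. Then, with $\sigma_r=\sigma_r(Y)$ and for all $\xi\in T_Y\Mr$,
\[
\norm{\D(\Pi F)(Y)[\xi]}\le\Big(13L+\frac{24\eps}{\sigma_r}\Big)\norm\xi,\qquad
\norm{\wcal_Y(\Pi W,\Pi^\perp W)}\le12L\eps+\frac{24\eps^2}{\sigma_r}.
\]
\end{corollary}

\begin{proof}
Write $W=\scal Y+E$ as in Theorem~\ref{thm:structure}. Differentiating $\Pi(X)\scal X=\scal X$ at $X=Y$ gives $\D\Pi(Y)[\xi]\scal Y=\Pi^\perp(Y)\scal\xi$. The derivatives of $UU^\top$ and $VV^\top$ along $\xi$ have spectral norm at most $\norm\xi/\sigma_r$, so $\norm{\D\Pi(Y)[\xi]}\le2\norm\xi/\sigma_r$. Hence $\D\Pi(Y)[\xi]$ maps both $W$ and $\Pi W=\scal Y+\Pi E$ to matrices of norm at most $(12L+24\eps/\sigma_r)\norm\xi$. The first bound follows from the product rule. For the second, the symmetry of the second fundamental form gives
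\[
\langle\wcal_Y(\Pi W,\Pi^\perp W),\xi\rangle=\langle\Pi^\perp W,\D\Pi(Y)[\xi]\Pi W\rangle,
\]
and $\norm{\Pi^\perp W}\le\eps$.
\end{proof}

The term $\eps^2/\sigma_r$ is attained up to a constant. For $Y=\sigma e_1e_1^\top$ and $F\equiv\eps(e_1+e_2)e_2^\top/\sqrt2$, the Weingarten term equals $\eps^2e_2e_1^\top/(2\sigma)$. In agreement with the experiments in~\cite{SCK}, small singular values make this term large only in combination with a modeling error.

\section{A criterion for robustness}\label{s:criterion}

\begin{theorem}\label{thm:criterion}
For a retraction $\Retr$ and an integer $q\ge1$, the following are equivalent.
\begin{enumerate}
\item[(i)] $\Retr$ has robust order $q$.
\item[(ii)] The requirement of Definition~\ref{def:robust} holds for $k=1$, $\delta=0$ and Sylvester equations $A'=GA+AH+E$ with constant $G,H,E$.
\item[(iii)] There are $C_1,\tau_0>0$, independent of $m,n,r$, such that
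\begin{equation}\label{eq:crit}
\norm{\Retr_X(Z)-Y}\le C_1\big(\norm{Z-\Pi(X)(Y-X)}+\tau^{q+1}\big)
\end{equation}
whenever $X\in\Mr$, $Z\in T_X\Mr$, $Y=e^GXe^H$ and
\[
\max\{\norm G_2,\norm H_2,\norm{Y-X},\norm Z\}\le\tau\le\tau_0 .
\]
\end{enumerate}
\end{theorem}

Condition (iii) contains no differential equation. Taking $Z=\Pi(X)(Y-X)$, it says that $\Retr$ must agree with the orthographic retraction up to $O(\tau^{q+1})$ on these particular vectors. It also says that $\Retr$ must not amplify perturbations of them.

We first record some estimates for the data in (iii), with $\tau\le1/4$. Let $\scal$ be the Sylvester operator of $G,H$, so that $\norm\scal\le2\tau$. Set
\[
\eta=\norm{Z-\Pi(X)(Y-X)},\qquad\varphi=\sum_{j\ge1}\frac{\scal^{j-1}}{j!},\qquad\varphi_q=\sum_{j=1}^q\frac{\scal^{j-1}}{j!}.
\]
Then $\norm{\varphi-I},\norm{\varphi_q-I}\le2\tau\le1/2$ and $\norm{\varphi-\varphi_q}\le(2\tau)^q$. From $Y-X=\varphi\scal X$ we get $\norm{\scal X}\le2\tau$ and $\norm{Y-X-\scal X}\le4\tau^2$. Since $\scal X$ is tangent at $X$, it follows that
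\begin{equation}\label{eq:basic}
\norm{Z-\scal X}\le\eta+4\tau^2,\qquad\norm{X+Z-Y}\le\eta+8\tau^2.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:criterion}]
Clearly (i) implies (ii).

\emph{(ii) implies (iii).} We realize $Z$ as the first step for a Sylvester equation. Let $0<\tau\le1/4$. The restriction of $\Pi(X)\varphi_q$ to $T_X\Mr$ has an inverse of norm at most $2$. Hence there is $E\in T_X\Mr$ with $\Pi(X)\varphi_q(\scal X+E)=Z$. This equation can be written as
\[
\Pi(X)\varphi_qE=Z-\Pi(X)(Y-X)+\Pi(X)(\varphi-\varphi_q)\scal X,
\]
so $\norm E\le2\eta+2(2\tau)^{q+1}\le6\tau$.

Consider $A'=\tau^{-1}(\scal A+E)$ on $[0,1]$ with $A(0)=Y_0=X$. Its derivatives are $A^{(j)}(t)=\tau^{-j}\scal^{j-1}e^{t\scal/\tau}(\scal X+E)$. Therefore (A1) and (A2) hold with $K=2^{q+3}e^2$ and $\eps=\norm E/\tau$. For $h=\tau$ we have $\Delta_0=\varphi_q(\scal X+E)$, so $Y_1=\Retr_X(Z)$, while $A(\tau)=Y+\varphi E$. If $\tau\le h_0$, then (ii) gives
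\[
\norm{\Retr_X(Z)-Y}\le C\big(\norm E+\tau^{q+1}\big)+\tfrac32\norm E,
\]
which proves~\eqref{eq:crit}.

\emph{(iii) implies (i).} Since $\norm{A'}\le K$, we may assume $\eps\le K$. Below, $c$ denotes constants that depend only on $K,q,C_1$. Let $h\le\min\{1,1/(36K)\}$, put $d_k=\norm{Y_k-A(t_k)}$, and suppose that $d_k\le\bar d$, where $\bar d$ will be fixed at the end. Let $Y$ be given by Lemma~\ref{lem:compare} for $X=Y_k$, $t=t_k$ and $s=h$. With $\Delta A=A(t_{k+1})-A(t_k)$, that lemma and Taylor's theorem give
\[
\norm{Y-Y_k-\Delta A}\le ch(\eps+d_k),\qquad\norm{\Delta_k-\Delta A}\le c(hd_k+h^{q+1}).
\]
For $Z=\Pi(Y_k)\Delta_k$ we obtain $\eta\le ch(\eps+d_k+h^q)$, and the four quantities in (iii) are bounded by $\tau=c(1+\bar d)h$. If $\tau\le\tau_0$, then~\eqref{eq:crit} and $\norm{Y-A(t_{k+1})}\le d_k+ch(\eps+d_k)$ yield
\[
d_{k+1}\le(1+ch)d_k+ch\big(\eps+(1+\bar d)^{q+1}h^q\big).
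\]
As long as the earlier errors are at most $\bar d$, it follows that
\[
d_k\le e^{cT}\Big(\delta+ct_k\big(\eps+(1+\bar d)^{q+1}h^q\big)\Big).
\]
Choose $\bar d=e^{cT}(1+cT(K+1))$. Then choose $h_0$ so small that $\tau\le\tau_0$ and $(1+\bar d)^{q+1}h_0^q\le1$. By induction, $d_k\le\bar d$ for all $k$, and~\eqref{eq:robust} follows.
\end{proof}

\section{The robust order of known retractions}\label{s:known}

\subsection{The exponential map}

Although the curvature of $\Mr$ is unbounded, parallel transport hardly changes vectors of Sylvester form.

\begin{proposition}\label{prop:transport}
Let $\gamma$ be a smooth curve in $\Mr$, let $\ell(t)$ be its length on $[0,t]$, and let $\xi$ be a parallel vector field along $\gamma$. For every Sylvester operator $\scal$,
\[
\norm{\xi(t)-\xi(0)}\le2\norm{\xi(0)-\scal\gamma(0)}+2\norm\scal\,\ell(t).
\]
\end{proposition}

\begin{proof}
The field $w=\xi-\scal\gamma$ is tangent by~\eqref{eq:sylv}, and the ambient derivative $\xi'$ is normal. Hence $\langle w,w'\rangle=-\langle w,\scal\gamma'\rangle$, which gives $\norm{w(t)}\le\norm{w(0)}+\norm\scal\ell(t)$. Now use $\xi(t)-\xi(0)=w(t)-w(0)+\scal(\gamma(t)-\gamma(0))$.
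\end{proof}

In particular, if $W$ satisfies~\eqref{eq:hyp} at $Y\in\Mr$, then transporting $\Pi(Y)W$ along any curve of length $\ell$ changes it by at most $24(\eps+L\ell)$.

\begin{theorem}\label{thm:exp}
The exponential map has robust order one.
\end{theorem}

\begin{proof}
Take the data of Theorem~\ref{thm:criterion}(iii) with $\tau\le1/4$. Apply Proposition~\ref{prop:transport} to $\gamma(t)=\Exp_X(tZ)$ and $\xi=\gamma'$, and integrate over $[0,1]$. This gives
\[
\norm{\Exp_X(Z)-X-Z}\le2\norm{Z-\scal X}+\norm\scal\norm Z .
\]
By~\eqref{eq:basic}, $\norm{\Exp_X(Z)-Y}\le3\eta+18\tau^2$.
\end{proof}

The manifold $\Mr$ is not complete, but $\Exp$ is defined almost everywhere on its tangent bundle. Indeed, the volume density in SVD coordinates is proportional to $\prod_i\sigma_i^{m+n-2r}\prod_{i<j}(\sigma_i^2-\sigma_j^2)$. Within a bounded region, the set $\{\sigma_r\le a\}$ therefore has volume $o(a)$. A unit-speed geodesic that starts outside this set and leaves $\Mr$ spends time at least $a$ in it. Since the geodesic flow preserves the Liouville measure, letting $a\to0$ shows that the geodesics that leave $\Mr$ form a null set.

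\subsection{The SVD, KSL and KLS retractions}

For these retractions, the criterion recovers the first-order results of~\cite{KV,KLW,CL} under assumption (A2).

\begin{proposition}
The SVD, KSL and KLS retractions have robust order one.
\end{proposition}

\begin{proof}
Let $\tau\le1/4$, $\widehat Y=X+Z$ and $\beta=\norm{\widehat Y-Y}$. By~\eqref{eq:basic}, it suffices to bound $\norm{\Retr_X(Z)-Y}$ by a multiple of $\beta$. For the SVD retraction the bound $2\beta$ is immediate. For the other two we use the relaxed exactness argument of~\cite{ZH,Zbug}. We have $Y=YV\Gamma$ with $\Gamma=(V^\top e^HV)^{-1}V^\top e^H$, and $\norm\Gamma_2\le2$ because $\norm{e^H-I}_2\le1/3$. Since $(I-P_1)\widehat YV=0$, this gives $\norm{(I-P_1)Y}\le2\beta$. Likewise $\norm{Y(I-Q_1)}\le2\beta$. Hence
\begin{equation}\label{eq:relaxed}
\norm{P_1\widehat Y-Y}\le3\beta,\qquad\norm{P_1\widehat YQ_1-Y}\le5\beta.\qedhere
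\end{equation}
\end{proof}

\subsection{Failure at order two}

One example shows that the classical second-order property is not uniform in the singular values for any of the four retractions above.

\begin{theorem}\label{thm:two}
The SVD, KSL and KLS retractions and the exponential map do not have robust order two. The failure occurs for $m=n=4$ and $r=2$.
\end{theorem}

\begin{proof}
For small $h>0$, let
\[
X=e_1e_1^\top-h^3e_2e_2^\top,\qquad Z=h(e_1e_3^\top+e_3e_1^\top)+h^3(e_2e_3^\top+e_3e_2^\top),
\]
and $G=H^\top=he_3e_1^\top$. Then $Y=ww^\top-h^3e_2e_2^\top$ with $w=e_1+he_3$. We have $\eta=\sqrt2h^3$ and may take $\tau=2h$. Robust order two would thus imply $\norm{\Retr_X(Z)-Y}=O(h^3)$.

\emph{SVD, KSL and KLS.} Note that $X+Z=Y-h^2e_3e_3^\top+O(h^3)$. This matrix is within $O(h^3)$ of a matrix of rank two, so the SVD retraction has error $h^2+O(h^3)$. The projectors $P_1=Q_1$ have range $\operatorname{span}\{w,e_3-e_2\}$, so $P_1w=w$ and $\norm{P_1e_3}^2\ge1/2$. The KSL and KLS errors are therefore at least $h^2/2-O(h^3)$.

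\emph{Exponential map.} Let $\gamma(t)=\Exp_X(tZ)$. Transposition and a sign change of the last row are isometries that fix $X$ and $Z$. Hence $\gamma$ is a symmetric $3\times3$ matrix padded with zeros. Its eigenvalues are $(\lambda_1,\lambda_2,\lambda_3)=(\lambda,-\mu,0)$ with $\lambda,\mu>0$. Let $u_i$ be smooth orthonormal eigenvectors with $u_i(0)=e_i$.

Since $\gamma''$ is normal, $\gamma''\gamma=\gamma\gamma''=0$, and so $J=\gamma'\gamma-\gamma\gamma'$ is constant. For $i\ne j$, its entries in the moving frame satisfy
\[
J_{ij}:=u_i^\top Ju_j=(\lambda_j-\lambda_i)\,u_i^\top\gamma'u_j,\qquad u_i^\top u_j'=\frac{J_{ij}}{(\lambda_i-\lambda_j)^2}.
\]
Put $(x,y,z)=(J_{12},J_{23},J_{31})$. Differentiating these entries and using second-order perturbation theory for the eigenvalues gives
\begin{align*}
\lambda''&=\frac{2x^2}{(\lambda+\mu)^3}+\frac{2z^2}{\lambda^3},&x'&=\big(\mu^{-2}-\lambda^{-2}\big)zy,\\
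\mu''&=\frac{2x^2}{(\lambda+\mu)^3}+\frac{2y^2}{\mu^3},&y'&=\big(\lambda^{-2}-(\lambda+\mu)^{-2}\big)zx.
\end{align*}
Initially $\lambda=1$, $\mu=h^3$, $\lambda'=\mu'=0$ and $(x,y,z)=(0,h^6,h)$. Moreover, $x^2+y^2+z^2=h^2+h^{12}$ at all times. The equations for $x,y$ are those of a rigid body spinning near its unstable middle axis. Both $\lambda$ and $\mu$ are convex and nondecreasing, so the geodesic exists on $[0,1]$, and $1\le\lambda\le1+2h$ there.

Suppose that $\norm{\gamma(1)-Y}=O(h^3)$. Then $h^3\le\mu=O(h^3)$ on $[0,1]$, and $\mu'(1/2)=O(h^3)$ by convexity. Integrating the equation for $\mu$ over $[0,1/2]$ gives $\int x^2=O(h^3)$ and $\int y^2=O(h^{12})$. Since $|x'|\le2h^{-5}|y|$, we also get $\int(x')^2=O(h^2)$. Thus, on $[0,1/2]$,
\[
x^2\le2\Big(\int x^2\int(x')^2\Big)^{1/2}=O(h^{5/2}),\qquad|y|\le\mu\norm{\gamma'}=O(h^4).
\]
It follows that $z\ge h/2$ on this interval for small $h$. Hence $x'=ay$ and $y'=bx$ with $a\ge ch^{-5}$ and $b\ge ch^4$, for some $c>0$ independent of $h$. Comparison with the constant-coefficient system gives $y(1/2)\ge h^6\cosh(ch^{-1/2}/2)$. This contradicts $|y|=O(h^4)$ as $h\to0$.
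\end{proof}

Theorem~\ref{thm:two} concerns the local error. It does not exclude the weaker global bound $C(\delta+\eps+h^2)$ for these four retractions.

\subsection{The orthographic retraction}

For the orthographic retraction, no uniform bound of any kind holds.

\begin{proposition}\label{prop:orth}
Let $m=n=4$, $r=2$ and $G=(e_1+e_2+e_3)e_1^\top$. Consider
\[
A'=GA+AG^\top,\qquad A(0)=Y_0=e_1e_1^\top+\sigma e_2e_2^\top,\qquad0<\sigma\le1.
\]
For every $q\ge1$ and every sufficiently small $h$, the first step of~\eqref{eq:scheme} with the orthographic retraction is unbounded as a function of $\sigma$. The same holds for the AFE scheme with this retraction.
\end{proposition}

Here the modeling error vanishes identically, $\delta=0$, and $K$ can be chosen independently of $\sigma$.

\begin{proof}
With $f=e_2+e_3$, we have $e^{tG}e_1=e^te_1+(e^t-1)f$ and $Ge_2=0$. Let $p$ be the Taylor polynomial of degree $q$ of the exponential function, and put $a=p(2h)$ and $b=p(h)$. Then
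\[
Y_0+\Delta_0=ae_1e_1^\top+(a-b)(e_1f^\top+fe_1^\top)+(a-2b+1)ff^\top+\sigma e_2e_2^\top .
\]
The Schur complement of the $(1,1)$ entry is $\sigma e_2e_2^\top-\kappa ff^\top$, where $\kappa=b^2/a-1$. Expanding $b^2-a$ shows that $0<\kappa=O(h^{q+1})$. Tangent projection followed by the orthographic retraction changes only the $(3,3)$ entry, in such a way that the rank becomes two. Therefore
\[
(Y_1)_{33}=\frac{(a-b)^2}{a}+\frac{\kappa^2}{\sigma-\kappa},
\]
which is unbounded as $\sigma\to\kappa$. Since the vector field is tangent, AFE is the case $q=2$.
\end{proof}

For AFE, the singular term exceeds $h^2$ only in a window of width $O(h^4)$ around $\sigma\approx h^3$. Such a window is easily missed in experiments.

\section{A retraction of every robust order}\label{s:clip}

\subsection{The clipped orthographic retraction}

Theorem~\ref{thm:criterion} forces a retraction of high robust order to imitate the orthographic one, but only where the quotients $U_{\mathrm p}S^{-1}$ and $V_{\mathrm p}S^{-\top}$ are small. Elsewhere we are free to remove the poles. For a matrix $B$ with $r$ columns and $S\in\Rbb^{r\times r}$, define
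\[
\quot(B,S)=B\,(S^\top S+D)^\dagger S^\top,\qquad D=(B^\top B-S^\top S)_+,
\]
where $\dagger$ is the pseudoinverse and $(\cdot)_+$ replaces the negative eigenvalues by zero. This is a Tikhonov regularization of $BS^{-1}$ with a matrix-valued parameter determined by the data. Algorithm~\ref{alg:clip} defines the clipped retraction. It costs $O((m+n)r^2)$ operations.

\begin{algorithm}[ht]
\caption{Clipped orthographic retraction}\label{alg:clip}
\textbf{Input:} $X=U\Sigma V^\top$, $Z=UMV^\top+U_{\mathrm p}V^\top+UV_{\mathrm p}^\top$.
\begin{algorithmic}[1]
\State $S=\Sigma+M$;
\State $\widehat U=\quot(U_{\mathrm p},S)$ and $\widehat V=\quot(V_{\mathrm p},S^\top)$;
\State $U_1S_U=U+\widehat U$ and $V_1S_V=V+\widehat V$ with $U_1,V_1$ orthonormal;
\State \Return $U_1(S_USS_V^\top)V_1^\top=(U+\widehat U)S(V+\widehat V)^\top=:\Retr^{\mathrm{CLIP}}_X(Z)$.
\end{algorithmic}
\end{algorithm}

If $S$ is invertible and $\norm{BS^{-1}}_2\le1$, then $D=0$ and $\quot(B,S)=BS^{-1}$. Hence $\Retr^{\mathrm{CLIP}}$ equals $\Retr^{\mathrm{ORTH}}$ near the zero section. It is therefore a second-order retraction with the same local inverse, and it is defined for every $Z$. The orthographic formula is a generalized Nystr\"om approximation, for which a different stabilization, based on a tolerance, is given in~\cite{Nak}.

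\begin{lemma}\label{lem:quot}
The matrix $\widehat B=\quot(B,S)$ satisfies $\norm{\widehat B}_2\le1$. Moreover, for every $B_*$ with $\norm{B_*}_2\le1/2$,
\[
\norm{B-\widehat BS}\le\tfrac{2}{\sqrt3}\norm{B-B_*S}.
\]
\end{lemma}

\begin{proof}
The matrix $N=S^\top S+D$ dominates each of $B^\top B$, $S^\top S$ and $D$ in the semidefinite order. Thus $B$, $S$ and $D^{1/2}$ vanish on $\ker N$, and they become contractions when multiplied on the right by $(N^\dagger)^{1/2}$. This gives $\norm{\widehat B}_2\le1$, as well as
\[
\norm{B-\widehat BS}^2=\norm{BN^\dagger D}^2\le\norm{D^{1/2}}^2=\operatorname{tr}D.
\]
Let $Q$ be the orthogonal projector onto the range of $D$. With $a=\norm{SQ}$ and $b=\norm{B-B_*S}$,
\[
\operatorname{tr}D=\norm{BQ}^2-\norm{SQ}^2\le(a/2+b)^2-a^2\le\tfrac43b^2.\qedhere
\]
\end{proof}

\begin{theorem}\label{thm:clip}
Let $X=U\Sigma V^\top$ and $Y=(U+U_*)S_*(V+V_*)^\top$, where $U^\top U_*=V^\top V_*=0$ and $\norm{U_*}_2,\norm{V_*}_2\le1/2$. Then, for every tangent vector $Z$ at $X$,
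\begin{equation}\label{eq:clip}
\norm{\Retr^{\mathrm{CLIP}}_X(Z)-Y}\le6\,\norm{Z-\Pi(X)(Y-X)}.
\end{equation}
This applies to $Y=e^GXe^H$ with $\norm G_2,\norm H_2\le1/4$. Consequently, the clipped retraction has robust order $q$ for every $q\ge1$.
\end{theorem}

\begin{proof}
The quantity $\eta=\norm{Z-\Pi(X)(Y-X)}$ satisfies
\[
\eta^2=\norm{S-S_*}^2+\norm{U_{\mathrm p}-U_*S_*}^2+\norm{V_{\mathrm p}-V_*S_*^\top}^2.
\]
Hence $\norm{U_{\mathrm p}-U_*S}\le\sqrt5\,\eta/2$. Lemma~\ref{lem:quot} gives $\norm{\widehat US-U_*S_*}\le(1+\sqrt{5/3})\eta\le2.3\,\eta$. The same bound holds for $S\widehat V^\top-S_*V_*^\top$. The normal block of the error is
\[
\widehat US\widehat V^\top-U_*S_*V_*^\top=\widehat U(S\widehat V^\top-S_*V_*^\top)+\widehat U(S_*-S)V_*^\top+(\widehat US-U_*S_*)V_*^\top .
\]
Its norm is at most $(2.3+0.5+1.15)\eta\le4\eta$. The four blocks are mutually orthogonal and $1+2\cdot2.3^2+4^2<36$, which proves~\eqref{eq:clip}.

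If $\norm G_2\le1/4$, then $\norm{e^G-I}_2\le1/3$. So $e^GU=(U+U_*)(U^\top e^GU)$, where $U_*=(I-UU^\top)e^GU(U^\top e^GU)^{-1}$ has spectral norm at most $1/2$. The same argument applies to $H^\top$ and $V$. Condition (iii) of Theorem~\ref{thm:criterion} therefore holds for every $q$.
\end{proof}

For $q=2$, we obtain a robust second-order variant of AFE with one retraction per step and no Weingarten map. Neither Algorithm~\ref{alg:clip} nor the estimates above require $\Sigma$ to be invertible. If the rank drops, one continues with the bases $U_1,V_1$, and the error bounds remain valid.

\subsection{Runge--Kutta methods in one tangent space}

Derivatives of $F$ can be avoided by integrating in tangent space coordinates, a classical idea~\cite[\S IV.5]{HLW}. Take an explicit tableau with $\nu$ stages and nodes $c_1=0$, $c_i\in[0,1]$. Append the weights as the row $a_{\nu+1,j}=b_j$, with $c_{\nu+1}=1$. For $i=1,\dots,\nu+1$, set
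\begin{equation}\label{eq:rk}
Z_i=h\sum_{j<i}a_{ij}\,\Pi(Y_k)F(t_k+c_jh,Y_{k,j}),\qquad Y_{k,i}=\Retr^{\mathrm{CLIP}}_{Y_k}(Z_i),
\end{equation}
and let $Y_{k+1}=Y_{k,\nu+1}$. Each evaluation of $F$ enters only through its products with the two bases of $Y_k$. In~\cite{ZH,Zbug}, by contrast, earlier evaluations are multiplied by new bases at each stage.

We use the conditions of~\cite[Theorem~5.1]{ZH} on the tableau. They ask for integers $1\le q_i\le q$, for $2\le i\le\nu+1$, with $q_{\nu+1}=q$ and
\begin{equation}\label{eq:tableau}
\sum_{j<i}a_{ij}c_j^{\,l}=\frac{c_i^{\,l+1}}{l+1}\quad(0\le l<q_i),\qquad q_j\ge q_i-1\quad\text{if }j\ge2\text{ and }a_{ij}\ne0.
\end{equation}
Ralston's method, which underlies the projected Ralston--Hermite scheme of~\cite{SCK}, satisfies them with $q=2$. For any $q$, they are satisfied by $q-1$ Picard sweeps on $q$ distinct nodes followed by interpolatory quadrature.

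\begin{corollary}
Under (A1), (A2) and~\eqref{eq:tableau}, the scheme~\eqref{eq:rk} satisfies~\eqref{eq:robust}, with $C$ and $h_0$ depending only on $K$, $T$ and the tableau. The same holds for the fixed-rank Runge--Kutta methods of~\cite{ZH,Zbug}.
\end{corollary}

\begin{proof}
Let $h\le\min\{1,1/(36K)\}$ and $e_i=\norm{Y_{k,i}-A(t_k+c_ih)}$, so that $e_1=d_k$. For $i\ge2$, apply Lemma~\ref{lem:compare} with $s=c_ih$, followed by~\eqref{eq:clip}. Together with (A1) and the quadrature conditions in~\eqref{eq:tableau}, this gives
\[
e_i\le d_k+ch(d_k+\eps)+ch\sum_{j<i}|a_{ij}|e_j+ch^{q_i+1}.
\]
By induction and the second condition in~\eqref{eq:tableau}, $e_i\le d_k+ch(d_k+\eps+h^{q_i})$. The case $i=\nu+1$ yields~\eqref{eq:robust}.

The methods of~\cite{ZH,Zbug} compute the stages as $P_1\widehat Y$ and $P_1\widehat YQ_1$, where $\widehat Y=Y_k+h\sum_ja_{ij}F(t_k+c_jh,Y_{k,j})$. The proof of~\eqref{eq:relaxed} does not use that $\widehat Y-X$ is tangent or small. It can therefore replace~\eqref{eq:clip} in the argument above.
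\end{proof}

\section{Conclusion}\label{s:conclusion}

For $2r\le\min\{m,n\}$, a small modeling error on a neighborhood of fixed size makes a matrix differential equation a perturbed Sylvester equation along its solution. This reduces the robustness of retraction-based Taylor schemes to inequality~\eqref{eq:crit}. The inequality separates retractions that the classical second-order property cannot distinguish: the exponential map satisfies it for $q=1$ only, the orthographic retraction for no $q$, and the clipped retraction for all $q$.

Several points remain open. Our constants depend on the Lipschitz constant of $F$, so stiff problems are not covered. The analysis assumes exact arithmetic, and we have not tested the clipped retraction numerically. Since Algorithm~\ref{alg:clip} forms Gram matrices, its behavior for singular values below the square root of the unit roundoff needs a separate study. Finally, it would be interesting to know whether Theorem~\ref{thm:structure} has a dimension-free analog for Tucker tensors and tensor trains.

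\end{document}
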